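# Attribute Estimation for Graphs and the Cost of Testing Monotone Properties

Claude

*Autonomous unpublished manuscript*

**Abstract:** An *estimate* for an attribute of a graph probes the adjacency matrix and announces a lower bound for the attribute. With high probability, this bound must be the exact value for some graph within distance $\varepsilon$ of the input. We show that an attribute that is monotone under subgraphs and ignores isolated vertices can be estimated with a number of queries independent of the size of the graph if and only if it is eventually constant on the blow-ups of each fixed graph. The finest monotone attribute that blow-ups leave unchanged is the homomorphism type. We show that the number of queries needed to estimate it is a tower of twos of height $\Theta(1/\varepsilon)$. The same height governs property testing. Every monotone graph property has a test with two-sided error that, on all sufficiently large graphs, makes a number of queries bounded by a tower of height $O(1/\varepsilon)$. For one fixed monotone property, every such test, adaptive or not, needs a tower of height $\Omega(1/\varepsilon)$.

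## 1. Introduction

Imagine that a graph $G$ on $n$ vertices is available only through queries to its adjacency matrix, and that we want to know its chromatic number. An exact answer may require every pair to be queried, since one overlooked edge distinguishes a graph of chromatic number $2$ from the empty graph. A lower bound, on the other hand, is witnessed by any subgraph that we find. We may therefore ask for a lower bound that is certainly valid, and that is probably the exact answer for some graph near $G$.

Majewski and Pippenger [M1] formulated this kind of task for Boolean functions and called it attribute estimation. They proposed that it be extended to graphs. We shall determine which monotone attributes of graphs can be estimated, and find the cost of estimating the homomorphism type. This will also tell us how hard a monotone property can be to test.

We first fix our terms. Graphs are finite and simple, and have at least one vertex. The *density* of a set of $e$ pairs in a graph on $n$ vertices is $2e/n^2$. The *distance* $\Delta(G,G')$ between graphs on the same vertices is the density of the pairs on which they differ. A graph is *$\varepsilon$-far* from a set of graphs if it has distance at least $\varepsilon$ from each member on the same vertices.

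An *attribute* is an isomorphism-invariant function $\mathcal D$ from graphs to a partially ordered set. An *estimate* for $\mathcal D$ is a randomized algorithm that, given $n$ and $0<\varepsilon,\delta\le 1/2$, queries $G$ and announces a value $D$ such that

1. $D\le \mathcal D(G)$ always, and
2. $G$ is $\varepsilon$-far from $\mathcal D^{-1}(D)$ with probability at most $\delta$.

When the values are $\mathtt{yes}<\mathtt{no}$, an estimate is a test with one-sided error in the model of Goldreich, Goldwasser and Ron [G5]. A *two-sided test* for a property need only accept its members, and reject graphs $\varepsilon$-far from it, with probability at least $2/3$. Algorithms may be adaptive. We count only their queries, and impose no requirement of computability.

An attribute is *monotone* if $\mathcal D(F)\le\mathcal D(G)$ whenever $F$ is a subgraph of $G$. A property is *monotone* if it is closed under deleting vertices and edges. The *blow-up* $H[t]$ is obtained by replacing each vertex of $H$ by $t$ independent vertices and each edge by a complete bipartite graph. We call an attribute *stable* if, for each $H$, the sequence $\mathcal D(H[1]),\mathcal D(H[2]),\ldots$ is eventually constant.

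A map $\phi$ from the vertices of $G$ to those of $H$ *loses* an edge $xy$ if $\phi(x)\phi(y)$ is not an edge of $H$. Let $\lambda(\phi)$ be the density of the lost edges, and let $\lambda(G,H)$ be its minimum over $\phi$. A map that loses nothing is a *homomorphism*, and we write $G\to H$ if one exists. Thus $\lambda(G,H)$ is the distance from $G$ to the *$H$-colorable* graphs (those with a homomorphism to $H$), and $H\to H'$ implies $\lambda(G,H)\ge\lambda(G,H')$.

Two graphs have the same *homomorphism type* if each has a homomorphism to the other, and the types are ordered by $\to$. Since $G\to H$ means that $G$ is a subgraph of a blow-up of $H$, every monotone attribute unchanged by blow-ups is an order-preserving function of the type. An estimate for the type therefore estimates all such attributes at once. They include the clique number and the ordinary, fractional and circular chromatic numbers.

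Finally, let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$, with real arguments rounded down. We write $\log$ for the logarithm to base $2$.

In Section 2 we shall show that every graph, after the deletion of edges of density at most $\varepsilon$, has a homomorphism to one of its own subgraphs on at most $\mathrm{tow}(O(1/\varepsilon))$ vertices. We think of this subgraph as an approximate core.

In Section 3 we shall show that a monotone attribute that ignores isolated vertices can be estimated with a number of queries independent of $n$ if and only if it is stable. For the homomorphism type, $\mathrm{tow}(O(1/\varepsilon))\log(1/\delta)$ queries suffice.

In Section 4 we shall construct graphs all of whose approximate cores have $\mathrm{tow}(\Omega(1/\varepsilon))$ vertices. The construction repeatedly blows up a graph by an exponential factor and deletes a few edges at random. The main point is that a quantitative form of rigidity survives each round with no decay in its constant, so that $\Omega(1/\varepsilon)$ rounds are possible.

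In Section 5 we shall show that every monotone property has a two-sided test with $\mathrm{tow}(O(1/\varepsilon))$ queries, once $n$ exceeds a threshold depending on the property and on $\varepsilon$. The constant in the height is absolute. We shall then exhibit one monotone property that needs $\mathrm{tow}(\Omega(1/\varepsilon))$ queries for every small $\varepsilon$ and all large $n$. The same lower bound follows for estimating the homomorphism type. For properties closed only under deleting vertices, we shall see that no common upper bound exists.

Alon and Shapira [A3] proved that every monotone property has a one-sided test whose cost is independent of $n$. This is the two-valued case of our characterization. They also showed that this cost can grow arbitrarily fast in $1/\varepsilon$, and Gishboliner and Shapira [G2] realized essentially every rate of growth. Such results do not settle the two-sided question, since properties arbitrarily hard for one-sided tests can have polynomial two-sided tests on large graphs [G2].

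The largest two-sided lower bound for a monotone property that we have found in the literature is $(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$, for excluding a fixed non-bipartite subgraph [A1, A2]. By a theorem of Fox [F2], a tower of height $O(\log(1/\varepsilon))$ suffices for any fixed excluded subgraph, so no property of that kind can attain our bound. Goldreich [G4] has given a hierarchy theorem for properties that need not be monotone. The survey [G3] describes the area.

Approximate homomorphisms have been studied by Hoppen, Kohayakawa, Lang, Lefmann and Stagni [H2], by Fox and Zhao [F3], and by Gishboliner, Hurley and Wigderson [G1]. The reduction of monotone properties to bounded homomorphism problems goes back to [A3, A4], and the mere existence of bounded approximate cores follows from the regularity method. Our upper bound iterates weak regularity in the manner of [F2, C, M2], with a potential chosen to give linear height. Our lower bound owes the idea of repeated exponential refinement to Gowers [G7], and a single exponential step for approximate homomorphisms appears in [F3]. We have made no attempt to match the constants in the two heights.

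## 2. Finding Small Cores

We begin with two standard tools. Let $V$ be a set of $n$ vertices. A *kernel* is a symmetric function $A:V\times V\to[0,1]$, and we identify a graph with its adjacency matrix. Put
$$\|A-A'\|=\frac1{n^2}\max_{S,T\subseteq V}\Bigl|\sum_{x\in S,\,y\in T}\bigl(A(x,y)-A'(x,y)\bigr)\Bigr|.$$
Let $\tau(H,A)$ be the expectation of $\prod_{ab\in E(H)}A(x_a,x_b)$, where the $x_a$ are independent and uniform in $V$. The *cells* of a partition $\mathcal P$ of $V$ are the products of two of its parts. The kernel $G_{\mathcal P}$ is obtained by averaging $G$ over each cell.

*Weak Regularity* (Frieze and Kannan [F4]): For every $\gamma>0$, a partition with $k$ parts has a refinement $\mathcal P$ with at most $k\,4^{\lceil1/\gamma^2\rceil}$ parts such that $\|G-G_{\mathcal P}\|\le\gamma$.

*Counting* (see [L]): Consider a product of $e$ factors, each of the form $A(x_a,x_b)$ or $1-A(x_a,x_b)$, on distinct two-element sets $\{a,b\}$. Its expectation changes by at most $e\|A-A'\|$ when $A$ is replaced by $A'$. (Replace one factor at a time, holding fixed all variables but the two in that factor.)

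The following construction is used only in the analysis, and makes no queries. The *area* of $R\subseteq V\times V$ is $|R|/n^2$.

*Core Construction:*

(0) Given $G$ and $\varepsilon$, let $\theta=\varepsilon/6$.

(1) Choose a partition $\mathcal P_0$ with at most $\lceil1/\theta\rceil$ parts such that the edges inside parts have density at most $\theta$. (A random partition achieves this in expectation.) Let $R_0$ be the set of ordered pairs of vertices in different parts.

(2) For $0\le i<\lceil 1/\theta\rceil$, let $k_i$ be the number of parts of $\mathcal P_i$. Obtain $\mathcal P_{i+1}$ from $\mathcal P_i$ by weak regularity with $\gamma=\theta^{4k_i^2}/k_i^2$, and put
$$R_{i+1}=\{(x,y)\in R_i: G_{\mathcal P_{i+1}}(x,y)\ge\theta\}.$$

(3) Fix an $i$ for which $R_i\setminus R_{i+1}$ has area at most $\theta$. Let $P_1,\ldots,P_k$ be the parts of $\mathcal P_i$, and call a part *large* if it has at least $\theta n/k$ vertices.

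(4) Choose $x_a\in P_a$ uniformly and independently. Form a graph on $\{1,\ldots,k\}$ by joining $a$ and $b$ when $P_a$ and $P_b$ are large and $(x_a,x_b)\in R_{i+1}$.

The index in step (3) exists because the sets $R_i\setminus R_{i+1}$ are disjoint. Each $R_j$ is a symmetric union of off-diagonal cells of $\mathcal P_j$, so step (4) produces a simple graph.

Map each vertex of $P_a$ to $a$. The lost edges are of three kinds.

- Some lie outside $R_i$. Each $R_j\setminus R_{j+1}$ is a union of cells on which $G$ has average less than $\theta$. Together with the edges outside $R_0$, these edges therefore have density at most $2\theta$.
- Some meet a part that is not large. These have density at most $2\theta$.
- The rest lie in cells $P_a\times P_b\subseteq R_i$ with $(x_a,x_b)\notin R_{i+1}$. The expected total area of these cells is the area of $R_i\setminus R_{i+1}$. By Markov's inequality, their total area is at most $2\theta$ with probability at least $1/2$.

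There are $2^{\binom k2}$ graphs on $\{1,\ldots,k\}$. Hence some graph $H$ with $\lambda(G,H)\le6\theta=\varepsilon$ is the outcome of step (4) with probability at least $2^{-k^2}$.

Next choose $x_1,\ldots,x_k$ uniformly from all of $V$. With probability at least $(\theta/k)^k$, we have $x_a\in P_a$ for every large part. The outcome of step (4) depends only on these representatives. When it is $H$, every factor in the product defining $\tau(H,G_{\mathcal P_{i+1}})$ is at least $\theta$. Thus
$$\tau(H,G_{\mathcal P_{i+1}})\ge(\theta/k)^k\,2^{-k^2}\theta^{k^2}\ge\theta^{4k^2},$$
and counting gives $\tau(H,G)\ge\theta^{4k^2}/2$.

Each of the $O(1/\varepsilon)$ rounds of step (2) increases $\max\{k_i,1/\theta\}$ by at most a bounded number of exponentiations. This proves our first result.

**Theorem 2.1:** For $0<\varepsilon\le1/2$ there is an integer $K(\varepsilon)\le\mathrm{tow}(O(1/\varepsilon))$ with the following property. For every graph $G$ there is a graph $H$ on at most $K(\varepsilon)$ vertices such that $\lambda(G,H)\le\varepsilon$ and $\tau(H,G)\ge1/K(\varepsilon)$.

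In particular $H\to G$, and the image of $H$ is a subgraph $F$ of $G$ on at most $K(\varepsilon)$ vertices with $\lambda(G,F)\le\varepsilon$. We shall also need the familiar fact that many copies of a graph force copies of its blow-ups.

**Lemma 2.2:** If $H$ has $k$ vertices and $G$ has $n$, then $kt$ independent uniform vertices of $G$ span a copy of $H[t]$ with probability at least $\tau(H,G)^{t^k}-(kt)^2/2n$.

*Proof:* By Jensen's inequality, replacing one vertex of a graph by $t$ copies leaves a value of $\tau$ at least the $t$-th power of the old value. Do this for each vertex of $H$, and subtract the probability that two of the chosen vertices coincide. ∎

## 3. Estimating Attributes

Let $\mathcal D$ be monotone and stable, and let $K=K(\varepsilon/2)$. Let $\mathcal H$ contain one graph from each isomorphism class on at most $K$ vertices, and let $L$ be the total number of vertices of these graphs. Choose $t$ so that $\mathcal D(F[t'])=\mathcal D(F[t])$ for all $t'\ge t$ and all $F$ on at most $L$ vertices. Put
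$$r=KtL,\qquad p=K^{-(tL)^K}.$$

*Attribute Estimate (Basic Step):*

(1) Choose $r$ vertices independently and uniformly, and query all pairs among them.

(2) Report every $H\in\mathcal H$ for which these vertices span a copy of $H[tL]$.

*Attribute Estimate:*

(0) If $n<\max\{r^2/p,\,5tL/\varepsilon\}$, query all pairs and return $\mathcal D(G)$.

(1) Otherwise perform the basic step $\lceil(2/p)\ln(1/\delta)\rceil$ times.

(2) If nothing was reported, return the value of $\mathcal D$ on a single vertex. Otherwise let $F$ be the disjoint union of the distinct graphs reported, and return $\mathcal D(F[t])$.

We first check that the answer is a lower bound. Each vertex of $F$ comes with a class of $tL$ vertices of $G$. Since $F$ has at most $L$ vertices, we can greedily select $t$ vertices from each class without repetition. The selected vertices span a copy of $F[t]$, so $\mathcal D(F[t])\le\mathcal D(G)$. This copy is a witness for the answer.

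Now let $H$ be the graph given by Theorem 2.1 for $G$ and $\varepsilon/2$. By Lemma 2.2, each basic step reports $H$ with probability at least $p/2$. So, with probability at least $1-\delta$, the graph $F$ contains $H$, and $\lambda(G,F)\le\varepsilon/2$.

In that case delete from $G$ the edges lost by a best map to $F$, except those in our copy of $F[t]$. Delete also all other edges that meet this copy. The resulting graph $G'$ satisfies
$$\Delta(G,G')\le\varepsilon/2+2tL/n<\varepsilon.$$
It contains $F[t]$ and has a homomorphism to $F$, so it is a subgraph of $F[n]$. Therefore
$$\mathcal D(F[t])\le\mathcal D(G')\le\mathcal D(F[n])=\mathcal D(F[t]).$$
The algorithm is thus an estimate, and its number of queries is bounded independently of $n$.

For the converse, let $\mathcal D$ be monotone and unchanged by adding isolated vertices, and let $H$ have $k$ vertices. Suppose that an estimate makes at most $q\ge1$ queries, for all $n$, when $\varepsilon=1/2k^2$ and $\delta=1/2$. Run it on $H[m]$. Some run announces $D=\mathcal D(G')$ for a graph $G'$ that differs from $H[m]$ in fewer than $m^2/4$ pairs.

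The same run occurs on the graph whose only edges are those that the run discovered. Apart from isolated vertices, that graph is a subgraph of $H[2q]$. Hence $D\le\mathcal D(H[2q])$.

On the other hand, a random choice of one vertex from each class of $H[m]$ avoids all the altered pairs with probability at least $3/4$. So $\tau(H,G')\ge\frac34k^{-k}$. Given any $t$, Lemma 2.2 shows that $G'$ contains $H[t]$ if $m$ is large enough. Then $\mathcal D(H[t])\le D\le\mathcal D(H[2q])$. It follows that $\mathcal D(H[t])$ is constant for $t\ge2q$, and we have obtained the characterization.

**Theorem 3.1:** Every stable monotone attribute has an estimate whose number of queries is bounded in terms of $\varepsilon$ and $\delta$, independently of $n$. Conversely, a monotone attribute that ignores isolated vertices and has such an estimate is stable.

For example, every monotone attribute with finitely many values can be estimated in this way. The list chromatic number cannot, since it is unbounded on complete bipartite graphs.

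**Theorem 3.2:** The homomorphism type has an estimate that makes at most $\mathrm{tow}(O(1/\varepsilon))\log(1/\delta)$ queries.

*Proof:* We may take $t=1$. Then $L$, $r$ and $1/p$ are bounded by a fixed number of exponentiations of $K$. ∎

## 4. Constructing Large Cores

In this section we shall show that the height in Theorem 2.1 cannot be reduced. For a map $\phi$ from the vertices of a graph $G$ to themselves, let $\mu(\phi)$ be the density of the edges with at least one end moved by $\phi$. For $\alpha>0$ and $\eta\ge 0$, say that $G$ is *$(\alpha,\eta)$-rigid* if
$$\lambda(\phi)\ge\alpha\bigl(\mu(\phi)-\eta\bigr)\quad\text{for every }\phi.$$
Write $\rho(G)$ for the density of all the edges of $G$.

We first construct the graphs from which the iteration will start, using the standard device of linking copies of a rigid graph [H1, Chapter 4]. Almost all graphs have no homomorphism to themselves other than the identity [H1, Chapter 4]. In almost all graphs, moreover, every two vertices have a common neighbor. Fix a graph $J$ on $\nu\ge4$ vertices with both properties. Fix distinct vertices $a,b,c,d$ of $J$, with $a$ and $b$ non-adjacent. Subscripts will denote the corresponding vertices in numbered copies of $J$.

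For $\ell\ge2$, form $B_\ell$ from $\ell$ disjoint copies of $J$ by adding the following edges, which we call *links*:

- $b_ia_{i+1}$ for $1\le i<\ell$;
- $c_1c_\ell$;
- $d_id_j$ whenever $i+j$ is odd.

The last kind of link ensures that $\rho(B_\ell)\ge\rho_0$, where $\rho_0=1/(3\nu^2)$.

We also need a companion graph $C_\ell$, made from $\ell+2$ copies of $J$. Put $i^+=i+1$ for $i\le\ell+1$, and $(\ell+2)^+=\ell+1$. The links of $C_\ell$ are:

- $b_ia_{i^+}$ for every $i$;
- $c_1c_j$ for every $j\notin\{1,\ell\}$;
- $d_id_j$ whenever $i+j$ is odd.

**Lemma 4.1:** The only homomorphism from $B_\ell$ to itself is the identity. For $\ell'\ge2$, we have $B_{\ell'}\to C_\ell$ if and only if $\ell'\ne\ell$.

*Proof:* In each of these graphs the links form a bipartite graph, and no vertex has two links into the same copy of $J$. So no link lies in a triangle. Since $J$ is connected and each of its edges lies in a triangle, a homomorphism sends each copy $i$ into a single copy $f(i)$. It must do so by the identity of $J$. Since $a$ and $b$ are non-adjacent, each link $b_ia_{i+1}$ goes to a link.

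If the target is $B_\ell$, this gives $f(i+1)=f(i)+1$, so $f$ is the identity.

If the target is $C_\ell$, it gives $f(i+1)=f(i)^+$. In particular $f(\ell')\ne1$, so the link $c_1c_{\ell'}$ forces $f(1)=1$ and $f(\ell')\ne\ell$. The sequence $f$ that starts at $1$ takes the value $\ell$ only at $i=\ell$, so $\ell'\neq\ell$ is necessary. This sequence also preserves parity, so it defines a homomorphism whenever $\ell'\ne\ell$. ∎

We turn to the step that will be iterated. Let $G$ have vertex set $V$, with $|V|=N$. Then $G[m]$ has vertex set $V^+=V\times\{1,\ldots,m\}$, of size $M=Nm$. Let $\pi:V^+\to V$ be the projection. A *section* is a map $s:V\to V^+$ with $\pi s$ the identity. For a uniformly random section and any set $X$ of edges of $G[m]$,
$$\text{density of }X=\mathbf E_s\bigl[\text{density of }\{uv\in E(G):s(u)s(v)\in X\}\bigr].\tag{1}$$

Call a spanning subgraph $G^+$ of $G[m]$ a *$\beta$-thinning* if
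$$\|G^+-(1-\beta)G[m]\|\le\gamma,\qquad\text{where }\gamma=2/\sqrt M.$$
Suppose that each edge of $G[m]$ is deleted independently with probability $\beta$. By Hoeffding's inequality, a given pair $S,T$ violates this bound with probability at most $2e^{-4M}$. The result is therefore a $\beta$-thinning with probability at least $1-2(4/e^4)^M$.

**Lemma 4.2:** Let $G^+$ be a $\beta$-thinning of $G[m]$, and let $F$ have $k$ vertices. Every map $\psi$ from $G^+$ to $F$ satisfies
$$\lambda(\psi)\ge(1-\beta)\,\mathbf E_s\lambda(\psi s)-k^2\gamma.$$
Consequently $\lambda(G^+,F)\ge(1-\beta)\lambda(G,F)-k^2\gamma$.

*Proof:* The ordered pairs that $\psi$ does not send to edges form at most $k^2$ disjoint sets $\psi^{-1}(u)\times\psi^{-1}(v)$. Apply the definition of a thinning to each, and then apply (1). ∎

Taking $F$ to be a single vertex gives $\rho(G^+)\ge(1-\beta)\rho(G)-\gamma$. The next lemma is the heart of the construction.

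**Lemma 4.3:** Let $N$ exceed a suitable absolute constant, and put $\zeta=N^{-1/4}$. Let $G$ be an $(\alpha,\eta)$-rigid graph on $N$ vertices. Suppose that
$$\alpha\ge N^{-2},\qquad\max\{4\alpha,\zeta\}\le\beta\le1/2,\qquad N^{12}\le m\le2^{N^{1/4}}.$$
Then $G[m]$ has a $\beta$-thinning $G^+$ such that

(a) $G^+$ is $(\alpha,\eta+2\zeta)$-rigid, and

(b) $\lambda(G,G^+)\ge\alpha\bigl(\rho(G)-\eta-\zeta\bigr)$.

*Proof:* Delete each edge of $G[m]$ independently with probability $\beta$. For sections $s,s'$ and a set $W\subseteq V$, let $Z$ be the set of edges $uv$ of $G$ inside $W$ such that $s$ and $s'$ differ at $u$ or at $v$. Call $uv\in Z$ *broken* if $s(u)s(v)$ is kept and $s'(u)s'(v)$ is deleted.

These are two distinct edges of $G[m]$, both lying over $uv$. So the edges of $Z$ are broken independently, each with probability $\beta(1-\beta)\ge\beta/2$. Suppose that $Z$ has density at least $\zeta$. By Chernoff's bound, fewer than $\beta|Z|/4$ of its edges are broken with probability at most
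$$e^{-\beta|Z|/16}\le e^{-N^{3/2}/32}.$$
There are only $(2m^2)^N\le2^{N+2N^{5/4}}$ triples $(s,s',W)$. Since $\beta/4\ge\alpha$, we can fix a $\beta$-thinning $G^+$ such that, for every triple,
$$\text{density of the broken edges}\ \ge\ \alpha\,(\text{density of }Z-\zeta).\tag{2}$$
(The inequality is trivial when $Z$ has density less than $\zeta$.) Note that $\gamma\le N^{-6}$.

To prove (a), take $\psi:V^+\to V^+$, and let $U=\{x:\pi\psi(x)=\pi(x)\}$. Let $\mu_1$ be the density of the edges of $G[m]$ with an end outside $U$. Let $\mu_2$ be the density of the edges of $G[m]$ inside $U$ with an end moved by $\psi$. Applying the definition of a thinning to $V^+\times V^+$ and to $U\times U$ gives
$$\mu(\psi)\le(1-\beta)\mu_1+2\gamma+\mu_2.\tag{3}$$

Consider first the edges of $G^+$ lost by the map $\pi\psi$ to $G$. Each of them has an end outside $U$, and each is also lost by $\psi$. By (1), $\mathbf E_s\,\mu(\pi\psi s)=\mu_1$. Lemma 4.2 and the rigidity of $G$ show that these edges have density at least
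$$(1-\beta)\,\alpha(\mu_1-\eta)-N^2\gamma.\tag{4}$$

Consider next the edges inside $U$. Given a section $s$, let $W=s^{-1}(U)$. Let $s'$ agree with $\psi s$ on $W$ and with $s$ elsewhere. Then $s'$ is a section, and by (1) the expected density of $Z$ is $\mu_2$. If $uv$ is broken, then $s(u)s(v)$ is an edge of $G^+$ inside $U$ that $\psi$ loses. Averaging (2) over $s$ and using (1), we find that the edges inside $U$ lost by $\psi$ have density at least
$$\alpha(\mu_2-\zeta).\tag{5}$$

The edges counted in (4) and (5) are disjoint. Adding these bounds and using (3), we obtain
$$\lambda(\psi)\ge\alpha\bigl(\mu(\psi)-\eta-\zeta-2\gamma-N^2\gamma/\alpha\bigr).$$
Since $2\gamma+N^2\gamma/\alpha\le2N^{-6}+N^{-2}\le\zeta$, this proves (a).

To prove (b), take $\sigma:V\to V^+$. Let $\phi=\pi\sigma$, and let $W$ be the set of fixed points of $\phi$. The edges lost by $\phi$ have an end outside $W$, are lost by $\sigma$, and have density at least $\alpha(\mu(\phi)-\eta)$.

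Let $s'$ be a section that agrees with $\sigma$ on $W$, and let $s$ be a section that differs from $s'$ everywhere. Then $Z$ consists of all edges inside $W$, and has density $\rho(G)-\mu(\phi)$. Every broken edge is lost by $\sigma$, so (2) supplies a further loss of at least $\alpha(\rho(G)-\mu(\phi)-\zeta)$. The sum of the two losses gives (b). ∎

*Tower Construction:*

(0) Given $\ell$, let $G_0=B_\ell$, $N_0=\nu\ell$, $\alpha=N_0^{-2}$ and $h=\lfloor1/(16\alpha)\rfloor$.

(1) For $0\le i<h$, obtain $G_{i+1}$ from $G_i$ by Lemma 4.3, with
$$\beta_i=\max\{4\alpha,N_i^{-1/4}\},\qquad m_i=\lfloor2^{N_i^{1/4}}\rfloor,\qquad N_{i+1}=N_im_i.$$

(2) Return $H_\ell=G_h$.

We use this construction for $\ell\ge\ell_0$, where $\ell_0$ is a sufficiently large constant. By Lemma 4.1, every map from $B_\ell$ to itself other than the identity loses an edge. So $G_0$ is $(\alpha,0)$-rigid, and Lemma 4.3(a) keeps the construction going. Lemma 4.1 likewise gives $\lambda(G_0,C_\ell)\ge2\alpha$.

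As $\ell\to\infty$ we have $\sum_iN_i^{-1/4}=o(1)$ and $\sum_iN_i^{-6}\le2N_0^{-6}$. Hence
$$\prod_i(1-\beta_i)\ge1-4\alpha h-o(1)\ge2/3.$$
Uniformly in $i$, then, $G_i$ is $(\alpha,o(1))$-rigid and has density at least $2\rho_0/3-o(1)$. Lemma 4.3(b) gives
$$\lambda(G_i,G_{i+1})\ge\alpha\rho_0/2.\tag{6}$$
Since $C_\ell$ has at most $2N_0$ vertices, repeated use of Lemma 4.2 gives
$$\lambda(G_i,C_\ell)\ge\tfrac43\alpha-8N_0^{-4}\ge\alpha.\tag{7}$$
The projections give $H_\ell\to B_\ell$. Finally, $N_{i+1}^{1/5}\ge2^{N_i^{1/5}}$, so $N_h^{1/5}\ge\mathrm{tow}(h)$.

Given a small $\varepsilon$, we shall always take the largest $\ell$ for which $\varepsilon\le\alpha\rho_0/20$. Then
$$\alpha\rho_0/80<\varepsilon\le\alpha\rho_0/20,\qquad\text{and so }h=\Omega(1/\varepsilon).\tag{8}$$

**Theorem 4.4:** There is a constant $\kappa>0$ such that, for every sufficiently small $\varepsilon$, some graph $H$ satisfies $\lambda(H,F)>\varepsilon$ for all its subgraphs $F$ on at most $\mathrm{tow}(\kappa/\varepsilon)$ vertices.

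*Proof:* Take $H=H_\ell$, and let $F$ be a subgraph on at most $N_h^{1/5}$ vertices. Since $F\to G_h$, inequality (6) gives $\lambda(G_{h-1},F)\ge\alpha\rho_0/2$. By Lemma 4.2,
$$\lambda(H,F)\ge\alpha\rho_0/4-2N_h^{-1/10}>\varepsilon.\qquad∎$$

## 5. Testing Monotone Properties

We start with the upper bound. For a monotone property $\mathcal M$, let $\mathcal M^*$ be the set of graphs all of whose blow-ups lie in $\mathcal M$. If $F\to F'$ and $F'\in\mathcal M^*$, then $F\in\mathcal M^*$.

*Monotone Property Test:*

(0) Let $K=K(\varepsilon/2)$.

(1) Choose $K$ vertices independently and uniformly, and query all pairs among them. Do this $2K$ times.

(2) Return $\mathtt{no}$ if one of the samples induces a graph outside $\mathcal M^*$. Otherwise return $\mathtt{yes}$.

Suppose that $G$ is $\varepsilon$-far from $\mathcal M$, and let $H$ be given by Theorem 2.1 for $\varepsilon/2$. Since $G$ is within $\varepsilon/2$ of a subgraph of a blow-up of $H$, we have $H\notin\mathcal M^*$. Each sample receives a homomorphism from $H$ with probability at least $1/K$. So the test returns $\mathtt{no}$ with probability at least $1-e^{-2}>2/3$.

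Suppose instead that $G\in\mathcal M$. For each $F\notin\mathcal M^*$ on at most $K$ vertices, some fixed blow-up of $F$ is absent from $G$. Lemma 2.2 shows that $\tau(F,G)\to0$ as $n\to\infty$, uniformly over $G\in\mathcal M$. A sample contains a copy of $F$ with probability at most $K^K\tau(F,G)$, and there are finitely many such $F$. So the test returns $\mathtt{yes}$ with probability tending to $1$. If $\mathcal M$ is closed under blow-ups, then $\mathcal M^*=\mathcal M$, and the test always returns $\mathtt{yes}$.

The test makes at most $K^3$ queries, which yields the following bound.

**Theorem 5.1:** There is an absolute constant $C$ with the following property. For every monotone property $\mathcal M$, every $0<\varepsilon\le1/2$ and all $n\ge n_0(\mathcal M,\varepsilon)$, there is a two-sided test for $\mathcal M$ with at most $\mathrm{tow}(C/\varepsilon)$ queries. If $\mathcal M$ is closed under blow-ups, the test has one-sided error and works for all $n$.

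For the lower bounds, let $G^+$ be a $\beta$-thinning of $G[m]$ on $M$ vertices, with $\beta\le1/2$. We define two random graphs on $n$ vertices. In both, each vertex receives an independent uniform label from $V^+$.

- In $Y_n$, two vertices are joined if their labels are adjacent in $G^+$.
- In $X_n$, two vertices whose labels are adjacent in $G[m]$ are joined with probability $1-\beta$, independently for each pair. There are no other edges.

Thus $Y_n\to G^+$ always.

**Lemma 5.2:** (a) For an algorithm that makes $q\le\frac14\sqrt{\log M}$ queries, the probabilities of accepting $X_n$ and $Y_n$ differ by at most $2M^{-1/4}$.

(b) For every fixed graph $F$, we have $\lambda(X_n,F)\ge\lambda(G,F)/9$ with probability tending to $1$ as $n\to\infty$.

*Proof:* (a) Both distributions are invariant under permutations of the vertices. As in [G6], we may therefore suppose that the algorithm names new vertices in the order $1,2,\ldots$. It then sees only pairs among the first $2q$ vertices. Apply counting to the kernels $G^+$ and $(1-\beta)G[m]$. The two probabilities of any given graph on these vertices differ by at most $\binom{2q}2\gamma$. Summing over the graphs bounds the difference by $2^{4q^2}\gamma\le2M^{-1/4}$.

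(b) Put $m'=\lceil n/(2N)\rceil$. With probability tending to $1$, at least $m'$ vertices have labels over each vertex of $G$. Select the first $m'$ over each. The selected vertices make up at least half of $X_n$, and they induce $G[m']$ with each edge deleted independently with probability $\beta$. This graph is a $\beta$-thinning with probability tending to $1$. Lemma 4.2 then gives
$$\lambda(X_n,F)\ge\tfrac14\bigl(\tfrac12\lambda(G,F)-o(1)\bigr).\qquad∎$$

We can now define the hard property:
$$\mathcal T=\{G: G\to H_\ell\text{ for some }\ell\ge\ell_0\}.$$
It is monotone and closed under blow-ups, and it does not depend on $\varepsilon$.

Given a small $\varepsilon$, choose $\ell$ as in (8), and form $X_n$ and $Y_n$ from $G=G_{h-1}$ and $G^+=H_\ell$. Then $Y_n\in\mathcal T$.

For $\ell'\ne\ell$, Lemma 4.1 gives $H_{\ell'}\to B_{\ell'}\to C_\ell$. So every member of $\mathcal T$ is $H_\ell$-colorable or $C_\ell$-colorable. By (6), (7) and (8), both $\lambda(G,H_\ell)$ and $\lambda(G,C_\ell)$ are at least $10\varepsilon$. Lemma 5.2(b) shows that $X_n$ is $\varepsilon$-far from $\mathcal T$ with probability tending to $1$.

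A two-sided test must therefore accept $Y_n$ and $X_n$ with probabilities that differ by at least $1/3-o(1)$. By Lemma 5.2(a), it makes more than
$$\tfrac14\sqrt{\log N_h}\ge\mathrm{tow}(h-2)$$
queries.

An estimate for the homomorphism type with $\delta=1/3$ gives a test for $\mathcal T$: accept when the announced type is that of a member of $\mathcal T$. Indeed, if the input lies in $\mathcal T$, so does every graph of the announced type. If the input is $\varepsilon$-far from $\mathcal T$, a successful estimate announces the type of a graph outside $\mathcal T$. This brings us to our main lower bound, which matches Theorems 3.2 and 5.1 up to the constant in the height.

**Theorem 5.3:** There is a constant $\kappa>0$ such that, for every sufficiently small $\varepsilon$ and all $n\ge n_0(\varepsilon)$, every two-sided test for the monotone property $\mathcal T$ makes at least $\mathrm{tow}(\kappa/\varepsilon)$ queries. So does every estimate for the homomorphism type with $\delta\le1/3$.

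We close with two further uses of these arguments. The first concerns $H$-colorability for a single graph $H$ on $k$ vertices. Fiat and Ron [F1] give a two-sided test whose cost is polynomial in $1/\varepsilon$ and $\log k$ (see also [G3, Theorem 2.6]). By Theorem 5.1, the dependence on $k$ eventually disappears. It persists, however, over a range of tower length.

**Theorem 5.4:** There is a constant $\kappa>0$ with the following property. For every sufficiently small $\varepsilon$ and every $k$ with $\varepsilon^{-7}\le k\le\mathrm{tow}(\kappa/\varepsilon)$, there is a graph $H$ on at most $k$ vertices such that two-sided tests for $H$-colorability need $\Omega(\sqrt{\log k})$ queries for all large $n$.

*Proof:* With $\ell$ as in (8), we have $N_0^{13}\le k\le N_h$. Let $i<h$ be largest such that $N_i^{13}\le k$. Obtain $H$ from $G_i$ by Lemma 4.3, with $\beta=\beta_i$ and $m=\min\{\lfloor k/N_i\rfloor,m_i\}$. The number of vertices of $H$ is at most $k$, and at least $\min\{k/2,N_{i+1}\}\ge k^{1/13}$. As in (6), $\lambda(G_i,H)\ge10\varepsilon$. Now apply Lemma 5.2. ∎

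The second shows that Theorem 5.1 depends on closure under deleting edges. A property is *hereditary* if it is closed under deleting vertices.

**Theorem 5.5:** For every non-increasing function $Q:(0,1)\to\mathbb N$ there is a hereditary property whose two-sided tests need more than $Q(\varepsilon)$ queries, for every sufficiently small $\varepsilon$ and all $n\ge n_0(Q,\varepsilon)$.

*Proof:* For each $\ell\ge\ell_0$, with $\alpha=(\nu\ell)^{-2}$, let $H'_\ell$ be a $\frac12$-thinning of a blow-up of $B_\ell$. Take its number $M$ of vertices so large that $\frac14\sqrt{\log M}\ge Q(\alpha\rho_0/80)$. Let the property consist of the induced subgraphs of blow-ups of the graphs $H'_\ell$.

Choose $\ell$ as in (8), and form $X_n$ and $Y_n$ from $B_\ell$ and $H'_\ell$. Then $Y_n$ has the property. The members that arise from indices $\ell'\ne\ell$ are $C_\ell$-colorable. By Lemma 5.2(b), $X_n$ is $\varepsilon$-far from these with probability tending to $1$.

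At most $M^n$ members on the given $n$ vertices arise from $\ell$ itself. With probability tending to $1$, the labels of $X_n$ leave pairs of density at least $\rho_0-o(1)$ to be decided by fair coins. Given such labels, a fixed graph disagrees with at least a third of the coins, except with probability $e^{-\Omega(n^2)}$. By a union bound, $X_n$ has distance at least $\rho_0/4\ge\varepsilon$ from all these members, with probability tending to $1$. Lemma 5.2(a) completes the proof. ∎
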